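\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gm}{\gamma_{\mathrm m}}
\newcommand{\gv}{\gamma_{\mathrm v}}
\newcommand{\gi}{\gamma_\infty}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\begin{document}
\title{\bf Optimal Bounds for the Probability of a New Cluster under Atom Skipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Fractional Stick-Breaking Process (FSBP) with parameters $p$ and $\gamma$ is the mean process of the Plaid Atoms Model (PAM). A theorem of Bi and Ji states that, after $n$ draws from FSBP, a new cluster appears with probability greater than $\gamma/(\gamma+n)$, the value for a Dirichlet process. We show that $\gamma$ can always be replaced by $(1+\gamma-p)/p$, which is within $1/(2+\gamma)$ of the best constant. When $\gamma/p\ge 2+\sqrt2$ we find the best constants exactly: they are $1/\E[-\log(1-pV)]$, with $V\sim\Be(1,\gamma)$, for the lower bound and $(2+\gamma)/p-2$ for the matching upper bound. The threshold $2+\sqrt2$ is sharp. For stochastic ordering of the number of clusters, the best constant is instead $\gamma/p$. A convex ordering extends the lower bounds, with the same constants, to a comparison of PAM with the hierarchical Dirichlet process for groups of arbitrary sizes.
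\end{abstract}

\noindent{\it Keywords:} Atom skipping; Convex order; Dirichlet process; Renewal process; Size-biased pick; Stick-breaking process.

\section{Introduction}

A Bayesian nonparametric (BNP) prior for clustering is often calibrated by how readily it creates clusters. Under the Dirichlet process (DP) with concentration $\lambda$, observation $n+1$ starts a new cluster with probability $\lambda/(\lambda+n)$. Few other stick-breaking priors have so simple a rule, and it is useful to know which DPs bound them.

\citet{bi2023} study this question for priors based on atom skipping. In their Atom-Skipping Process (ASP), and in its version for grouped data, the Plaid Atoms Model (PAM), a group keeps each atom of a parent DP with probability $p$. The conditional mean of a group's distribution is the Fractional Stick-Breaking Process (FSBP). Their Theorem 4 states that FSBP creates clusters more readily than the parent DP at every sample size. This bound does not involve $p$, so it does not say how large the effect of skipping is.

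We determine the size of the effect. For all parameters, we find the best comparison DP up to an additive error of less than $1/2$ in its concentration. Above a sharp threshold, we find the best DP exactly, both from below and from above. We then identify the DPs whose whole partition can be refined into an FSBP partition. Finally, we pass from the mean process to PAM itself and compare it with the hierarchical DP (HDP).

Section \ref{sec:review} recalls the models and earlier results. Section \ref{sec:rep} develops a formula for the weight of a sampled atom, on which the bounds rest. Section \ref{sec:prop} states the theorems and Section \ref{sec:diss} discusses their limits. All proofs are in the Appendix.

\section{Review of Some BNP Models and Their Comparisons}\label{sec:review}

Throughout, $H$ is a nonatomic probability measure, $\gamma>0$ and $p\in(0,1)$. We write
\[
q=1-p,\qquad a=\gamma/p,\qquad \eps=q/p,
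\]
so that $1/p=1+\eps$. The letter $V$ denotes a $\Be(1,\gamma)$ variable, $W=pV$, and $(x)_k$ is the rising factorial. The notation $Y\cx Y'$ means that $\E\Phi(Y)\le\E\Phi(Y')$ for every continuous convex $\Phi$.

\subsection{Models for a Single Dataset}

\paragraph{Review of DP and FSBP:} Let $V_1,V_2,\ldots$ be independent copies of $V$ and let $\phi_k\sim H$ independently. The law $\mathrm{FSBP}(p,\gamma,H)$ is that of
\begin{equation}\label{eq:fsbp}
G^*=\sum_{k\ge1}\omega_k\delta_{\phi_k},\qquad \omega_k=pV_kR_{k-1},\qquad R_k=\prod_{l\le k}(1-pV_l),\quad R_0=1.
\end{equation}
Setting $p=1$ gives $\mathrm{DP}(\gamma,H)$ \citep{sethuraman1994}. Let $P_n$ be the probability that draw $n+1$ from $G^*$ differs from the first $n$ draws. In the notation of \citet{bi2023}, $P_n=\Pr(w_{n+1}=1\mid p,\gamma)$. They express $P_n$ as an alternating sum using the prediction rule of \citet{dunson2008}, and their Theorem 4 is the inequality
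\begin{equation}\label{eq:old}
P_n>\frac{\gamma}{\gamma+n},\qquad n\ge1 .
\end{equation}
Our proofs use neither that sum nor \eqref{eq:old}.

\paragraph{Review of the Bernoulli sieve:} Sampling from i.i.d.\ stick-breaking weights is known in probability as the Bernoulli sieve, and is studied through the renewal process $(-\log R_k)$ \citep{gnedin2004}. We take the same point of view. \citet[Lemma 3.2 and Theorem 3.4]{gnedin2008} show that the expected number of singletons tends to $1/\E[-\log(1-W)]$. This gives the limit of $nP_n$, but no inequality at a finite $n$.

\subsection{Models for Multiple Datasets}

\paragraph{Review of HDP, ASP and PAM:} Put $\rho_k=\prod_{l\le k}(1-V_l)$ and $\beta_k=V_k\rho_{k-1}$, and fix $\alpha_0>0$. Given $(V_k)$ and $(\phi_k)$, group $j$ has distribution
\begin{equation}\label{eq:pam}
G_j=\sum_{k\ge1}\pi_{jk}\delta_{\phi_k},\qquad \pi_{jk}=B_{jk}Y_{jk}\prod_{l<k}(1-B_{jl}Y_{jl}),
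\end{equation}
where $B_{jk}\sim\mathrm{Bernoulli}(p)$ and $Y_{jk}\sim\Be(\alpha_0\beta_k,\alpha_0\rho_k)$ are independent. Each $G_j$ is an ASP, and together they form $\mathrm{PAM}(p,\alpha_0,\gamma,H)$ with a common $p$. The case $p=1$ is $\mathrm{HDP}(\alpha_0,\gamma,H)$ \citep{teh2006}. Theorem 1 of \citet{bi2023} says that the conditional mean of $G_j$ is $G^*$.

\paragraph{Other related results:} \citet{dangelo2025} thin the sticks of a DP directly. Their Proposition 2 bounds the expected number of clusters in two samples by DP quantities which, as in \eqref{eq:old}, do not depend on the amount of thinning. Limit theorems for clusters in hierarchical models without skipping are given by \citet{favaro2025}.

\section{Proposed Representation}\label{sec:rep}

\subsection{Effective Concentration}

Define the effective concentration $\kappa_n$ of FSBP by
\[
P_n=\frac{\kappa_n}{\kappa_n+n},\qquad n\ge1.
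\]
Then \eqref{eq:old} reads $\kappa_n>\gamma$, and the best constant in such a bound is $\inf_n\kappa_n$. Three constants will appear:
\[
\gm=\frac{1+\gamma}{p}-1=a+\eps,\qquad \gv=\frac{2+\gamma}{p}-2=a+2\eps,
\]
\[
\gi=\frac1{\E[-\log(1-W)]}=\frac{1+\gamma}{p\;{}_2F_1(1,1;\gamma+2;p)}.
\]
The DP with concentration $\gm$ has the same mean weights as FSBP. The DP with concentration $\gv$ has the same variance \citep[Remark 1]{bi2023}.

\subsection{The Weight of a Sampled Atom}

Let $X$ be the weight of the atom selected by one draw from $G^*$, called the size-biased pick \citep{pitman2006}, and let $\bar F(x)=\Pr(X>x)$. Thus $\E f(X)=\sum_k\E[\omega_kf(\omega_k)]$. In particular $X$ has a density and $P_n=\E(1-X)^n$. Integration by parts gives, for every $\lambda>0$,
\begin{equation}\label{eq:compare}
P_n-\frac{\lambda}{\lambda+n}=\int_0^1n(1-x)^{n-1}\{(1-x)^\lambda-\bar F(x)\}\,dx .
\end{equation}
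To describe $\bar F$, let $S(x)=\Pr(W>x)=(1-x/p)_+^\gamma$, and for $0<y\le1$ put
\[
L(y)=\min\{R_k:R_k\ge y\},\qquad r(y)=\E L(y)/y .
\]
Since $R_k>qR_{k-1}$, we have $1\le r(y)<1/q$.

\begin{lemma}\label{lem:tail}
For $0<x<1$ and $0<y\le1$,
\begin{align}
\bar F(x)&=S(x)-\eps x\,\E[r(x/W);\,W>x],\label{eq:tail}\\
\int_0^yu\{r(u)-1\}\,du&\ge \frac{y^2}{2}\,\E X .\label{eq:avg}
\end{align}
Moreover, if $Z/p\sim\Be(1,\gamma+1)$ and $Z$ is independent of $X$, then $X(1-Z)$ has the same law as $Z$.
\end{lemma}
\noindent The proof is in Appendix \ref{app:tail}. The last statement rewrites the standard moment formula for a size-biased pick from i.i.d.\ sticks. The next lemma controls $r$.

\begin{lemma}\label{lem:r}
The limit $r_0=r(0+)$ exists and $\gi=a+\eps r_0$. If $a>1$, then $r(y)+y^{a-1}/(a-1)$ is nondecreasing on $(0,1]$, and
\[
r(y)\le \frac a{a-1},\qquad |r(y)-r_0|\le\frac{a}{a-1}\,y^{a-1}.
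\]
\end{lemma}
\noindent The proof, in Appendix \ref{app:r}, places a Poisson process inside a renewal process whose hazard rate is bounded below. This device is classical in reliability theory \citep{miller1979}.

\section{Properties of FSBP, ASP, and PAM}\label{sec:prop}

\subsection{Properties of FSBP}

The first theorem improves \eqref{eq:old} for every choice of parameters.

\begin{theo}\label{theo:all}
For all $p\in(0,1)$, $\gamma>0$ and $n\ge1$,
\[
\frac{\gm}{\gm+n}<P_n<\frac{\gv+1}{\gv+1+n}.
\]
If $p\le(2+\gamma)/(3+\gamma)$, then also $\kappa_n\le\gv$. For all parameters, $\kappa_1=\gv$ and $\kappa_n\to\gi<\gm+1/(2+\gamma)$. Consequently,
\[
0\le\inf_n\kappa_n-\gm\le\min\Big\{\frac{1-p}{p},\frac1{2+\gamma}\Big\}.
\]
\end{theo}
\noindent The proof is in Appendix \ref{app:all}. The values of $\kappa_1$ and $\lim\kappa_n$ also follow from \citet[Theorem 2]{bi2023} and \citet{gnedin2008}, respectively. Our main result gives a sharp condition on $\gamma/p$ under which these two values enclose the entire sequence.

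\begin{theo}\label{theo:sharp}
\leavevmode
\begin{enumerate}
\item If $\gamma/p\ge2+\sqrt2$, then for every $n\ge1$,
\[
\frac{\gi}{\gi+n}<P_n\le\frac{\gv}{\gv+n}.
\]
Both constants are optimal: $\inf_n\kappa_n=\gi$ and $\max_n\kappa_n=\gv$.
\item If in addition $\gamma\ge1$, then $\kappa_n$ is strictly decreasing in $n$.
\item Fix any $a\in(0,2+\sqrt2)$ and let $\gamma=ap$. For all $p$ sufficiently close to $1$, there is an $n$ with $P_n<\gi/(\gi+n)$.
\end{enumerate}
\end{theo}
\noindent The proof is in Appendix \ref{app:sharp}.

\begin{remark}
For $\gamma=1$ and $p=0.2$, inequality \eqref{eq:old} gives $\kappa_n>1$ and Theorem \ref{theo:all} gives $\kappa_n>9$. By Theorem \ref{theo:sharp}, $\kappa_n$ decreases from $13$ to $1/(1+4\log0.8)\approx9.31$.
\end{remark}

Let $K_n$ be the number of clusters among $n$ draws from FSBP, and $K_n^\lambda$ the same number for $\mathrm{DP}(\lambda,H)$. Summing the bounds gives the following improvement of Corollary 2 of \citet{bi2023}.

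\begin{coro}
For $n\ge2$, we have $\E K_n>\E K_n^{\gm}$. If $\gamma/p\ge2+\sqrt2$, then $\E K_n^{\gi}<\E K_n\le\E K_n^{\gv}$. Neither of the last two constants can be improved, as $n\to\infty$ and $n=2$ show.
\end{coro}

One can also compare distributions instead of means. The best constant is then smaller than $\gm$, but still larger than $\gamma$.

\begin{theo}\label{theo:couple}
For all $p\in(0,1)$ and $\gamma,\lambda>0$, the following are equivalent.
\begin{enumerate}
\item $\lambda\le\gamma/p$.
\item Infinite samples from $\mathrm{FSBP}(p,\gamma,H)$ and $\mathrm{DP}(\lambda,H)$ can be coupled so that each FSBP cluster, as a set of indices, lies inside a DP cluster.
\item $K_n$ is stochastically at least $K_n^\lambda$ for every $n$.
\end{enumerate}
\end{theo}
\noindent The proof is in Appendix \ref{app:couple}.

\subsection{Properties of ASP and PAM}

To reach PAM we need more than the conditional mean of an ASP. The next theorem says that an ASP is more dispersed than the DP with the same mean and the same $\alpha_0$. Applied to linear functions, it gives back Theorem 1 of \citet{bi2023}.

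\begin{theo}\label{theo:cx}
Condition on $(V_k)$ and $(\phi_k)$. Let $D\sim\mathrm{DP}(\alpha_0,G^*)$ and $D_k=D(\{\phi_k\})$. Then, for every $d\ge1$,
\[
(D_1,\ldots,D_d)\cx(\pi_{j1},\ldots,\pi_{jd}).
\]
\end{theo}
\noindent The proof is in Appendix \ref{app:cx}.

Now take samples of sizes $\mathbf n=(n_1,\ldots,n_J)$ from $J\ge1$ groups, with all $n_j\ge1$. Let $P_{\mathbf n}$ be the probability, under $\mathrm{PAM}(p,\alpha_0,\gamma,H)$, that the first draw from group $J+1$ differs from all these observations. Let $P_{\mathbf n}^\lambda$ be the same probability under $\mathrm{HDP}(\alpha_0,\lambda,H)$.

\begin{theo}\label{theo:pam}
Fix $\alpha_0>0$. Then $P_{\mathbf n}\ge P_{\mathbf n}^\lambda$ for all $J$ and $\mathbf n$ if and only if $\lambda\le\inf_n\kappa_n$. The inequality always holds strictly for $\lambda=\gm$. If $\gamma/p\ge2+\sqrt2$, it holds strictly for $\lambda=\gi$, and this value is optimal.
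\end{theo}
\noindent The proof is in Appendix \ref{app:pam}.

\section{Discussion}\label{sec:diss}

At every sample size, FSBP creates clusters as often as a DP whose concentration lies between $(1+\gamma)/p-1$ and $(2+\gamma)/p-1$. The lower bounds carry over to new groups in PAM. Hence, when PAM and HDP are fitted with the same $\gamma$ and $p$ is small, they differ substantially in their prior readiness to create clusters, and not only in their pattern of shared atoms.

Some questions remain. For $\gamma/p<2+\sqrt2$, we locate $\inf_n\kappa_n$ only up to the error in Theorem \ref{theo:all}. Monotonicity of $\kappa_n$ is not established for $\gamma<1$. Lastly, Theorem \ref{theo:pam} assumes a common $p$ and concerns the first draw from a new group. It makes no claim about further draws from a group already observed.

\appendix
\section{Appendix}

We write $t=-\log(1-x)$ throughout.

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}

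Fix $y\in(0,1]$, let $\tau=\min\{k:R_k<y\}$, and write $L=L(y)=R_{\tau-1}$. We have $R_k=R_{k-1}\{q+p(1-V_k)\}$. The variable $1-V_k\sim\Be(\gamma,1)$, conditioned to lie below a level, is that level times a $\Be(\gamma,1)$ variable. Conditioning on $\tau=k$ and $R_{k-1}$ therefore gives
\begin{equation}\label{eq:cross}
R_\tau=y-(y-qL)V,\qquad V\text{ independent of }L.
\end{equation}
Since $\sum_{k\ge0}\E R_k=1/\E W=(1+\gamma)/p$, the strong Markov property yields
\begin{equation}\label{eq:green}
\sum_{k\ge0}\E[R_k;\,R_k<y]=\frac{\E R_\tau}{\E W}=y\{a+\eps r(y)\}.
\end{equation}
For $y>1$ the left side is $1/\E W$. Condition on $V_k$ in the $k$th term of $\Pr(X<x)=\sum_k\E[\omega_k;\,\omega_k<x]$ to get
\[
\Pr(X<x)=\frac{\E[W;\,W<x]}{\E W}+x\,\E[a+\eps r(x/W);\,W>x].
\]
For $x<p$, the law of $W$ given $W>x$ is that of $x+(p-x)V$. Hence $\E[W;\,W>x]=(1+ax)S(x)\,\E W$, and \eqref{eq:tail} follows.

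Next, $Z$ has density $S/\E W$. Summing a geometric series and integrating by parts,
\begin{equation}\label{eq:mom}
\E X^k=\frac{\E W^{k+1}}{1-\E(1-W)^{k+1}}=\frac{\E Z^k}{\E(1-Z)^k},\qquad k\ge1.
\end{equation}
So the bounded variables $X(1-Z)$ and $Z$ have the same moments, and thus the same law.

Finally, the left side of \eqref{eq:avg} is $\E\int_0^y\{L(u)-u\}\,du$. The interval $(R_\tau,y]$ contributes $(L-y)(y-R_\tau)+(y-R_\tau)^2/2$ to the integral. For $k>\tau$, the interval $(R_k,R_{k-1}]$ contributes $\omega_k^2/2$, and these terms have total mean $\E R_\tau^2\,\E X/2$. By \eqref{eq:cross}, the left side of \eqref{eq:avg} equals $y^2\,\E f(1-qL/y)$, where $1-qL/y\in(0,p]$ and
\[
f(s)=\frac{s(p-s)}{q}\,\E V+\frac{s^2}2\,\E V^2+\frac{\E X}2\,\E(1-sV)^2 .
\]
This quadratic is concave, because $\E V/q>(1+\E X)\E V^2/2$. Also $f(0)=\E X/2$, and $f(p)=\E X/2$ by \eqref{eq:mom} with $k=1$. Hence $f\ge\E X/2$ on $[0,p]$. \qed

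\subsection{Proof of Lemma \ref{lem:r}}\label{app:r}

The variable $\xi=-\log(1-W)$ has survival function $\{(e^{-s}-q)/p\}_+^\gamma$. Its hazard rate on $(0,-\log q)$ is $\gamma/(1-qe^s)\ge a$. So $\xi$ has the law of $\min(\mathcal E,\eta)$, where $\mathcal E$ is exponential with rate $a$, and $\eta$ is independent with
\begin{equation}\label{eq:eta}
\Pr(\eta>s)=e^{as}\{(e^{-s}-q)/p\}_+^\gamma .
\end{equation}
Take a Poisson process $\mathcal N$ of rate $a$ on $(0,\infty)$ and independent copies $\eta_k$ of $\eta$. Set $T_0=0$, and let $T_k$ be the smaller of $T_{k-1}+\eta_k$ and the first point of $\mathcal N$ after $T_{k-1}$. By the strong Markov property of $\mathcal N$, the increments are independent copies of $\xi$. Thus we may assume that
\begin{equation}\label{eq:embed}
R_k=e^{-T_k},\qquad \mathcal N\subset\{T_1,T_2,\ldots\}.
\end{equation}

Let $A_s$ be the time since the last renewal, at time $s$, for a renewal process started at $0$ with steps distributed as $\eta$. Put $g(s)=\E e^{A_s}$, so that $1\le g(s)\le\min(e^s,1/q)$. Given $\mathcal N$, the sequence $(T_k)$ restarts with unused $\eta_k$'s at each point of $\mathcal N$, and follows such a renewal process until the next point. The distance from $s$ back to $\mathcal N\cup\{0\}$ has the law of $\min(s,\mathcal E)$. Therefore
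\begin{equation}\label{eq:rg}
r(e^{-s})=\E g(\min(s,\mathcal E)),\qquad r_0=\E g(\mathcal E).
\end{equation}

By \eqref{eq:green}, $a+\eps r(e^{-s})=\E e^{-(T_\tau-s)}/\E W$. As $s\to\infty$, the overshoot $T_\tau-s$ of this nonlattice renewal process converges in law to the density $\Pr(\xi>u)/\E\xi$ \citep[Chapter XI]{feller1971}. Since $\int_0^\infty e^{-u}\Pr(\xi>u)\,du=\E W$, we get $a+\eps r_0=1/\E\xi=\gi$.

Let $a>1$. For $s'>s$ we have $A_{s'}\le A_s+s'-s$, so
\[
g(s')-g(s)\le(e^{s'-s}-1)g(s)\le e^{s'}-e^s.
\]
Thus $e^s-g(s)$ is nonnegative and nondecreasing. By \eqref{eq:rg}, the same holds for
\[
\E e^{\min(s,\mathcal E)}-r(e^{-s})=\frac{a-e^{-(a-1)s}}{a-1}-r(e^{-s}).
\]
This proves the monotonicity and the bound on $r$. Lastly, \eqref{eq:rg} gives $|r(e^{-s})-r_0|\le\E[e^{\mathcal E};\,\mathcal E>s]=ae^{-(a-1)s}/(a-1)$. \qed

\subsection{Proof of Theorem \ref{theo:all}}\label{app:all}

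We use the cut criterion \citep[Theorem 3.A.44]{shaked2007}. Suppose $\E Y=\E Y'$. Then $Y\cx Y'$ if $\Pr(Y>x)-\Pr(Y'>x)$ has sign pattern $+,-$, or if the density of $Y'$ minus that of $Y$ has sign pattern $+,-,+$.

\paragraph{End values.} Put $C=(\gamma+1)(\gamma+2)$. From \eqref{eq:mom},
\begin{equation}\label{eq:two}
\E X=\frac{p}{\gamma+1+q}=\frac1{1+\gv},\qquad \E X^2=\frac{2p^2}{C+2q(\gamma+1+q)}.
\end{equation}
So $\kappa_1=\gv$. By Lemmas \ref{lem:tail} and \ref{lem:r}, $1-\bar F(x)\sim\gi x$ as $x\to0$. Hence $P_n=\int_0^1 n(1-x)^{n-1}\{1-\bar F(x)\}\,dx\sim\gi/n$, and $\kappa_n\to\gi$. Jensen's inequality gives
\[
\frac1{\gi}=\int_0^1\frac{S(x)}{1-x}\,dx=\E W\;\E\frac1{1-Z}>\frac{\E W}{1-\E Z}.
\]
As $\E Z=p/(2+\gamma)$, this says $\gi<\gm+1/(2+\gamma)$.

\paragraph{Upper bounds.} For $0<c\le1$,
\begin{equation}\label{eq:scaled}
c\,\Be(1,\gamma+1)\cx\Be\big(1,(2+\gamma)/c-1\big).
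\end{equation}
Indeed, the means agree. As functions of $t$, both cumulative hazards vanish at $0$, the first is convex and the second is linear, so the cut criterion applies. Since $X>X(1-Z)$, Lemma \ref{lem:tail} and \eqref{eq:scaled} with $c=p$ give
\[
P_n<\E(1-Z)^n\le\frac{\gv+1}{\gv+1+n}.
\]
Conditional Jensen's inequality also gives $X\cx X(1-Z)/(1-\E Z)$. The right side has law $c\,\Be(1,\gamma+1)$ with $c=p/(1-\E Z)$, and $c\le1$ exactly when $p\le(2+\gamma)/(3+\gamma)$. In that case \eqref{eq:scaled} yields $X\cx\Be(1,\gv)$, so $\kappa_n\le\gv$.

\paragraph{Lower bound when $\gm\ge1$.} Let $F_0(x)=S(x)(1-\eps x)$, which lies in $[0,1]$ and vanishes for $x\ge p$. By \eqref{eq:tail}, $\bar F\le F_0$. For $x<p$,
\begin{equation}\label{eq:series}
-\log F_0(x)=\sum_{k\ge1}c_k\frac{x^k}k,\qquad c_k=a(1+\eps)^{k-1}+\eps^k .
\end{equation}
Bernoulli's inequality, applied to $(1+\eps)^{k-1}$ and $\eps^{k-1}$, gives
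\[
c_k\ge\gm+(k-1)\eps(\gm-1)\ge\gm.
\]
Hence $\bar F(x)\le(1-x)^{\gm}$, strictly for $p\le x<1$, and \eqref{eq:compare} applies.

\paragraph{Lower bound when $\gm<1$.} For $n=1$ we have $\kappa_1=\gv>\gm$. For $n=2$, \eqref{eq:two} gives
\[
P_2-\frac{\gm}{\gm+2}=\frac{2pq\,\{C+p^2-2(1-2q)(\gamma+1+q)\}}{(C+pq)\{C+2q(\gamma+1+q)\}}.
\]
This is positive because $(1-2q)(\gamma+1+q)\le\gamma+1<C/2$.

Let $n\ge3$. By \eqref{eq:compare}, $P_n-\gm/(\gm+n)=I_1-I_2$, where
\[
I_1=\int_0^1n(1-x)^{n-1}(F_0-\bar F)\,dx,\qquad I_2=\int_0^1n(1-x)^{n-1}\{F_0-(1-x)^{\gm}\}\,dx.
\]
In \eqref{eq:series} we have $c_1=\gm$, $c_2=\gm-\eps(1-\gm)$, and $c_k\ge\gm-\eps$ for $k\ge3$. So $-\log F_0\ge\gm t-h$ with $h=\eps(t-x-\gm x^2/2)\ge0$. It follows that $(1-x)^{\gm}\ge F_0e^{-h}\ge F_0-h$, and
\begin{equation}\label{eq:loss}
I_2\le\frac{\eps}{n+1}\Big(\frac1n-\frac{\gm}{n+2}\Big)\le\frac{\eps\,(1-3\gm/5)}{3(n+1)}.
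\end{equation}
In $I_1$, use \eqref{eq:tail} and substitute $x=Wy$. The weight $n(1-Wy)^{n-1}$ is nonnegative and nonincreasing in $y$, so \eqref{eq:avg} gives
\begin{align*}
I_1&=\eps\,\E\Big[W^2\int_0^1n(1-Wy)^{n-1}y\{r(y)-1\}\,dy\Big]\\
&\ge\eps\,\E X\;\E\int_0^Wn(1-x)^{n-1}x\,dx=\frac{\eps\,\E X}{n+1}\Pr(U_n\le W),
\end{align*}
where $U_n\sim\Be(2,n)$ is independent of $W$. The last probability increases with $n$ and with $p$. The condition $\gm<1$ means $p>(1+\gamma)/2$, and forces $\gamma<1$. Evaluating $\Pr(U_2\le W)=\E[3W^2-2W^3]$ at $p=(1+\gamma)/2$, we obtain
\[
\Pr(U_n\le W)\ge\frac{3(1+\gamma)}{(2+\gamma)(3+\gamma)}\ge\frac12.
\]
Also $\E X>1/(1+2\gm)$, so $I_1>\eps/\{2(1+2\gm)(n+1)\}$. Since $(1+2\gm)(1-3\gm/5)\le169/120<3/2$, comparison with \eqref{eq:loss} shows that $I_1>I_2$. \qed

\subsection{Proof of Theorem \ref{theo:sharp}}\label{app:sharp}

\paragraph{Preliminaries for parts 1 and 2.} Optimality of the constants follows from $\kappa_1=\gv$ and $\kappa_n\to\gi$ once the inequalities are proved. Assume $a\ge2+\sqrt2$. For $0<x<p$ put $v=x/p$ and
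\[
m(x)=\E\,r\Big(\frac{v}{v+(1-v)V}\Big),\qquad \psi(v)=\E\Big(\frac{v}{v+(1-v)V}\Big)^{a-1},\qquad z=\eps x\,m(x).
\]
By \eqref{eq:tail}, $\bar F=S\,(1-z)$. Since $1\le r<1/q$, we have $\eps x\le z<v$. The ratio inside both expectations increases with $v$, so Lemma \ref{lem:r} shows that
\begin{equation}\label{eq:mono}
m(x)+\frac{\psi(v)}{a-1}\ \text{ is nondecreasing in $x$, with limit $r_0$ at $0$.}
\end{equation}
The same lemma gives
\begin{equation}\label{eq:gap}
\min\{a-m(x),\,a-r_0\}\ge\frac{a(a-2)}{a-1}\ge2 .
\end{equation}

We need the shape of $\psi$. Let $\sigma=a-2-\gamma$. The substitution $u=v/\{1-(1-v)w\}$ gives
\[
\psi(v)=\int_v^1\Big(\frac vu\Big)^{a-1}\frac{\gamma(1-u)^{\gamma-1}}{(1-v)^\gamma}\,du=v\,\E\{1-(1-v)V\}^\sigma .
\]
If $\sigma\ge0$, then
\[
\psi''(v)=\sigma\,\E\big[V\{1-(1-v)V\}^{\sigma-2}\{2(1-V)+(\sigma+1)vV\}\big]\ge0,
\]
and therefore
\begin{equation}\label{eq:convex}
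\psi(v)\le v,\qquad \psi'(v)\le\psi'(1)=\frac{a-1}{1+\gamma}\qquad(\sigma\ge0).
\end{equation}
If $\sigma<0$, the numbers $e_k=(-\sigma)_k/(\gamma+1)_k$ are positive and decreasing, and the binomial series gives $\psi(v)=1-\sum_{k\ge1}(e_{k-1}-e_k)(1-v)^k$. So $\psi$ is concave, and
\begin{equation}\label{eq:concave}
\psi'(v)\le\psi'(0+)=\E(1-V)^\sigma=\frac{\gamma}{a-2}\qquad(\sigma<0).
\end{equation}

Write $\Lambda=-\log\bar F$ and $\ell(z)=-\log(1-z)$. Expanding $\log S$,
\begin{equation}\label{eq:Lambda}
\Lambda(x)=at+xA(x)+\ell(z),\qquad A(x)=a\eps\sum_{j\ge0}\frac{b_jx^j}{j+1},\qquad b_j=\frac{(1+\eps)^j-1}{\eps}.
\end{equation}

\paragraph{Part 1 when $\gamma<1$.} Here $p=\gamma/a<1/3$, so the upper bound is contained in Theorem \ref{theo:all}. Also $\sigma>0$, so \eqref{eq:mono} and \eqref{eq:convex} give $m(x)\ge r_0-(1+\eps)x/(a-1)$. We have $xA(x)\ge a\eps(t-x)$ and $\ell(z)\ge z+\eps^2x^2/2$. Using $\gi=a+\eps r_0$,
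\[
\Lambda(x)-\gi t\ge\eps\Big\{(a-r_0)(t-x)-\frac{x^2}{a-1}\Big\}+\eps^2x^2\Big(\frac12-\frac1{a-1}\Big).
\]
Both terms are positive, by \eqref{eq:gap}, $t-x\ge x^2/2$ and $a>3$. Thus $\bar F(x)<(1-x)^{\gi}$ on $(0,1)$, and \eqref{eq:compare} gives the lower bound.

\paragraph{Parts 1 and 2 when $\gamma\ge1$.} We first show that $\Lambda/t$ is strictly increasing on $(0,p)$. Since $X$ has a density, $m$ and $Q=A+\ell(z)/x$ are locally absolutely continuous there. Inequalities between derivatives below hold almost everywhere.

The coefficient of $x^j$ in $\{2(1-x)A'-A\}/(a\eps)$ is
\[
b_{j+1}-b_j+j\Big(\frac{b_{j+1}}{j+2}-\frac{b_j}{j+1}\Big)\ge(1+\eps)^j,
\]
because $b_j/j$, and hence $b_j/(j+1)$, is increasing. As $z<v$,
\[
(1-z)\{2(1-x)A'-A\}\ge a\eps\,\frac{1-z}{1-v}>a\eps .
\]
Next, $(1-z)\ell(z)\le z-z^2/2$. Since $z/x=\eps m\ge\eps$, this gives $(1-z)\ell(z)/x\le\eps m$ and
\[
(1-z)\Big(\frac{\ell(z)}x\Big)'=\frac{z-(1-z)\ell(z)}{x^2}+\eps m'\ge\frac{\eps^2}2+\eps m'.
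\]
Combining these bounds,
\begin{equation}\label{eq:key}
\frac{1-z}{\eps}\{2(1-x)Q'-Q\}>a-m+(1-x)(\eps+2m').
\end{equation}
By \eqref{eq:mono}, $m'\ge-\psi'(v)/\{p(a-1)\}$. If $\sigma\ge0$, then \eqref{eq:convex} and $\gamma\ge1$ give $\eps+2m'\ge\eps-1/p=-1$, and the right side of \eqref{eq:key} is positive by \eqref{eq:gap}. If $\sigma<0$, then by \eqref{eq:gap} and \eqref{eq:concave} it is at least
\[
\frac{a(a-2)}{a-1}-\frac{2a}{(a-1)(a-2)}=\frac{a\{(a-2)^2-2\}}{(a-1)(a-2)}\ge0 .
\]
In both cases the positive function $\sqrt{1-x}\,Q(x)$ is strictly increasing. Hence so is
\[
\frac{\Lambda(x)}t=a+\sqrt{1-x}\,Q(x)\,\frac{\sinh(t/2)}{t/2}.
\]

This ratio tends to $\gi$ as $x\to0$ and to $\infty$ as $x\to p$. So $\bar F(x)<(1-x)^{\gi}$ on $(0,1)$, and $\kappa_n>\gi$ by \eqref{eq:compare}. Fix $n$ and put $\Delta(x)=(1-x)^{\kappa_n}-\bar F(x)$. Then $\Delta$ is negative on some interval $(0,x_0)$ and positive on $(x_0,1)$. By \eqref{eq:compare}, $\int_0^1(1-x)^{n-1}\Delta\,dx=0$, whence
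\[
\int_0^1(1-x)^n\Delta(x)\,dx=\int_0^1(1-x)^{n-1}(x_0-x)\Delta(x)\,dx<0 .
\]
By \eqref{eq:compare} again, $\kappa_{n+1}<\kappa_n$. In particular $\kappa_n\le\kappa_1=\gv$.

\paragraph{Part 3.} Fix $a$ and let $p\to1$ with $\gamma=ap$. By \eqref{eq:eta}, $\Pr(\eta>s)\to1$, so $g(s)\to e^s$ for every $s$.

Suppose first that $a\le2$. Fatou's lemma in \eqref{eq:rg} gives $\liminf r_0\ge\E e^{\mathcal E}\ge2$, that is, $\gi\ge\gv-o(\eps)$. On the other hand, \eqref{eq:two} gives
\[
P_2-\frac{\gv}{\gv+2}=-\frac{2p^2q(\gamma+2q)}{\{C+2q(\gamma+1+q)\}\{C+q(\gamma+2)\}}.
\]
So $(\gv-\kappa_2)/\eps$ has a positive limit, and $\kappa_2<\gi$ for $p$ near $1$.

Now suppose that $2<a<2+\sqrt2$. By Lemma \ref{lem:r}, $I=\int_1^\infty\{r_0-r(1/u)\}\,du$ converges, with a dominating function that does not depend on $p$. For fixed $p$, the density of $W$ is bounded on $(0,p/2)$ and tends to $a$ at $0$. Substituting $W=xu$ on that interval, we find as $x\to0$ that
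\[
\E[r_0-r(x/W);\,W>x]=aIx+o(x),
\]
since the event $W>p/2$ contributes $O(x^{a-1})$. By \eqref{eq:tail}, $\bar F(x)=S(x)\{1-\eps r_0x+\eps aIx^2+o(x^2)\}$, and so
\[
\log\frac{\bar F(x)}{(1-x)^{\gi}}=\eps\chi x^2+o(x^2),\qquad \chi=aI-\frac{a-r_0+\eps r_0^2}{2}.
\]
Then \eqref{eq:compare} shows that $n^2\{P_n-\gi/(\gi+n)\}\to-2\eps\chi$ as $n\to\infty$. As $p\to1$, dominated convergence in \eqref{eq:rg} gives $r(y)\to(a-y^{a-1})/(a-1)$ and $r_0\to a/(a-1)$. Thus $I\to1/\{(a-1)(a-2)\}$, and
\[
\chi\to\frac{a\{2-(a-2)^2\}}{2(a-1)(a-2)}>0 .
\]
For $p$ near $1$, therefore, $P_n<\gi/(\gi+n)$ for all large $n$. \qed

\subsection{Proof of Theorem \ref{theo:couple}}\label{app:couple}

Let $\lambda\le a$, and thin the process $\mathcal N$ in \eqref{eq:embed} to a Poisson process $\mathcal N'$ of rate $\lambda$. The points $e^{-s}$, $s\in\mathcal N'$, cut $(0,1)$ into intervals whose lengths are the stick-breaking weights of $\mathrm{DP}(\lambda,H)$. The points $R_k$ cut it into intervals of lengths $\omega_k$, and by \eqref{eq:embed} these refine the former intervals. Classifying one sequence of independent uniform variables by both sets of intervals proves statement 2. Statement 2 clearly implies statement 3.

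Assume statement 3, and put $u_n=\Pr(K_n=n)$. If all $n$ draws differ, the first atom is drawn at most once. Hence
\[
u_n=\E(1-W)^n\,u_n+n\,\E[W(1-W)^{n-1}]\,u_{n-1}.
\]
The density of $W$ tends to $a$ at $0$, so $n^2\E[W(1-W)^{n-1}]\to a$ and $nu_n/u_{n-1}\to a$. For $u_n^\lambda=\Pr(K_n^\lambda=n)=\lambda^n/(\lambda)_n$, we have $nu_n^\lambda/u_{n-1}^\lambda\to\lambda$. If $\lambda>a$, then $u_n/u_n^\lambda\to0$, contradicting $u_n\ge u_n^\lambda$. \qed

\subsection{Proof of Theorem \ref{theo:cx}}\label{app:cx}

Put $s=pV_k$, $c=\alpha_0\rho_{k-1}$ and $c'=\alpha_0R_{k-1}\ge c$. By neutrality of the Dirichlet distribution, $D_k=D_k'\prod_{l<k}(1-D_l')$ with independent $D_k'\sim\Be(c's,c'(1-s))$. We claim that $D_k'\cx B_{jk}Y_{jk}$.

Let $B'\sim\Be(cpV_k,cqV_k)$ be independent of $Y_{jk}\sim\Be(cV_k,c(1-V_k))$. It takes values in $[0,1]$ and has mean $p$, so $B'\cx B_{jk}$ and $B'Y_{jk}\cx B_{jk}Y_{jk}$. By the product rule for beta variables, $B'Y_{jk}\sim\Be(cs,c(1-s))$. This is the law of $D_k'$ if $c'=c$. If $c'>c$, the ratio of the density of $D_k'$ to that of $B'Y_{jk}$ is proportional to $\{x^s(1-x)^{1-s}\}^{c'-c}$, which is unimodal and vanishes at both endpoints. The means agree, so the cut criterion gives $D_k'\cx B'Y_{jk}$. This proves the claim.

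The vector of the first $d$ stick-breaking weights is affine in each stick when the others are fixed. Replacing the independent sticks $D_k'$ by $B_{jk}Y_{jk}$ one at a time therefore cannot decrease the expectation of a convex function of that vector. \qed

\subsection{Proof of Theorem \ref{theo:pam}}\label{app:pam}

Let $M=M_1+\cdots+M_J$, where the $M_j$ are independent of each other and of $(V_k)$, and $M_j$ has the law of $K_{n_j}^{\alpha_0}$. Then $\E s^{M_j}=(\alpha_0s)_{n_j}/(\alpha_0)_{n_j}$ \citep{antoniak1974}. Given $\mathbf V=(V_k)$, the groups are independent, $\pi_{J+1,k}$ has mean $\omega_k$, and $D_k\sim\Be(\alpha_0\omega_k,\alpha_0(1-\omega_k))$. By Theorem \ref{theo:cx},
\begin{align*}
P_{\mathbf n}&=\E\sum_k\omega_k\prod_{j=1}^J\E[(1-\pi_{jk})^{n_j}\mid\mathbf V]
\ge\E\sum_k\omega_k\prod_{j=1}^J\frac{(\alpha_0(1-\omega_k))_{n_j}}{(\alpha_0)_{n_j}}\\
&=\E\sum_k\omega_k(1-\omega_k)^M=\E\frac{\kappa_M}{\kappa_M+M}.
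\end{align*}
For HDP the same calculation holds with equality and gives $P_{\mathbf n}^\lambda=\E[\lambda/(\lambda+M)]$. So $\lambda\le\inf_n\kappa_n$ is sufficient, and the inequality is strict when $\kappa_n>\lambda$ for all $n$. If every $n_j$ equals $1$, then $P_{\mathbf n}=P_J$ and $P_{\mathbf n}^\lambda=\lambda/(\lambda+J)$, so the condition is also necessary. The remaining statements follow from Theorems \ref{theo:all} and \ref{theo:sharp}. \qed

\end{document}
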